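\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cX}{\mathcal{X}_0}
\newcommand{\cZ}{\mathcal{Z}_n}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\one}{\boldsymbol{1}}

\begin{document}
\title[Exact minimax constant in triangular models]{The exact minimax constant and honest uniform inference in additively separable triangular models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, constant included, how accurately the outcome function of a triangular model with an additive error and a nonseparable first stage can be estimated in the uniform norm. The constant depends on the model through a conditional Fisher information. It is attained without knowledge of the first stage or of the error distribution, and no estimator given both does better. At a point, our estimator is asymptotically normal with a variance strictly below that of Sunada (2026), whichever weight function is used there. The results hold when the outcome function has any H\"older smoothness $m>1$ and the nuisance functions are Lipschitz, in place of $m\ge4$ derivatives of the joint density. We also construct an honest confidence band whose width is minimax to first order.
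\end{abstract}
\maketitle

\section{Introduction}

Consider the triangular system
\begin{equation}\label{eq:model}
Y=g(X)+\varepsilon,\qquad X=Q(Z,\eta),
\end{equation}
in which every variable is a continuously distributed scalar, the instrument $Z$ is independent of $(\varepsilon,\eta)$, and $Q$ is strictly increasing in $\eta$. Both $g$ and $Q$ are unknown, and $g(0)=0$.

Sunada (2026) gives a closed form for $g$ and estimates it by kernel plug-in. His main result, Theorem 3.5, states that
\begin{equation}\label{eq:sunada}
\sqrt{nh}\,\{\hat g_\mu(x)-g(x)\}\rightsquigarrow N\big(0,\sigma_\mu^2(x)+\sigma_\mu^2(0)\big)
\end{equation}
for an undersmoothing bandwidth $h$, provided that the density of $(Y,X,Z)$ has $m\ge4$ derivatives. Here $\mu$ is a weight function chosen by the user. He also shows that the pointwise rate $n^{-m/(2m+1)}$ is optimal, and he derives a bootstrap band. This settles the rate but not the precision, since the variance changes with $\mu$. The band is wider than the optimal uniform rate by a power of $n$, and, as he points out, its coverage is not shown to be uniform over distributions.

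We strengthen these results in three ways. Let $I(v)$ be the Fisher information for location of $\varepsilon$ given $F_\eta(\eta)=v$, and let
\[
J(x)=f_X(x)\,\mathbb E\big[I(F_\eta(\eta))\mid X=x\big].
\]
First, we construct an estimator for which \eqref{eq:sunada} holds with $\|K\|_2^2/J$ in place of $\sigma_\mu^2$, where $K$ is the kernel. This is strictly smaller for every $\mu$. It suffices that $g$ have smoothness $m>1$ and that the nuisance functions be Lipschitz, however large $m$ is, and $\varepsilon$ need have no moments. Second, when $J$ is finite and continuous, we find the exact asymptotic minimax error in the uniform norm. It is an explicit multiple of $\{\log n/(nJ(x))\}^{m/(2m+1)}$. Our estimator attains it, while the lower bound covers estimators that know $Q$ and the law of $(\varepsilon,\eta)$. Third, we give a band that is honest up to a polynomially small error and whose half-width equals the minimax error to first order. It is valid on intervals that contain the normalization point.

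The control variable $F_{X|Z}(X|Z)$ is that of Imbens and Newey (2009). For a separable first stage, Newey, Powell and Vella (1999) obtain rates for series estimators, and Ozabaci, Henderson and Su (2014) study additive specifications. Mammen, Rothe and Schienle (2012) and Lee (2018) analyze kernel estimators with generated regressors, and Escanciano and Gazzei (2026) debias functionals of an estimated conditional distribution function. We know of no exact minimax constant in this literature.

With an exogenous regressor such constants are known. They are due to Korostelev (1993) and Donoho (1994) for Gaussian noise, and Ga\"iffas (2007) obtains a location-dependent version, with a band, for a random design. We use their kernel and their family of least favorable functions. Adaptation to an unknown error density goes back to Stone (1975) and Bickel (1982). Linton and Xiao (2007) carry it over to nonparametric regression, and our score estimator is a penalized one in the manner of Cox (1985). Improving a pilot by one step to reach an oracle variance follows Linton (1997), and adding the worst-case bias to a confidence set follows Armstrong and Koles\'ar (2018).

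The difficulty specific to \eqref{eq:model} is that a Lipschitz first stage determines the control variable only to order $n^{-1/3}$, which is much larger than the error we aim at. We get around it by ranking $X$ within blocks of neighboring instrument values. Errors that hold the same rank in different blocks are nearly induced order statistics in the sense of Bhattacharya (1974), and so have nearly the same law. We then choose weights under which that common law cancels.

Section \ref{sec:id} states the assumptions. Section \ref{sec:est} defines the estimator and the band and gives the results, and Section \ref{sec:ex} works out an example. The appendices contain the proofs.

\section{Identification and information}\label{sec:id}

Let $\cX$ be a compact interval of positive length that contains $0$, and let $\cI$ be a compact interval with $\cX$ in its interior.

\begin{assumption}\label{as:iv}
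$(\varepsilon,\eta)$ is independent of $Z$, the distribution functions of $\eta$ and $Z$ are continuous, and $Q(z,\cdot)$ is strictly increasing for every $z$.
\end{assumption}

The estimator uses the instrument only through its ranks, so we may take $Z$ to be uniform on $(0,1)$. Put $V(x|z)=F_{X|Z}(x|z)$ and $U=V(X|Z)$. Then $U=F_\eta(\eta)$ is uniform and $(\varepsilon,U)$ is independent of $Z$. Let $F_v$ be the distribution function of $\varepsilon$ given $U=v$. It follows that
\begin{equation}\label{eq:id}
F_{Y|X,Z}(y|x,z)=F_{V(x|z)}\big(y-g(x)\big).
\end{equation}
Thus two pairs $(x,z)$ and $(x',z')$ with the same value of $V$ give outcome distributions that differ by the shift $g(x)-g(x')$. This is what identifies $g$.

For $m>0$ let $p=\lceil m\rceil-1$, and let $\Sigma(m,L)$ be the class of functions with $|g^{(p)}(x)-g^{(p)}(x')|\le L|x-x'|^{m-p}$.

\begin{assumption}\label{as:g}
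For given $m>1$ and $L,L_1>0$, $g$ lies in the class $\mathcal G$ of functions that belong to $\Sigma(m,L)$ on $\cI$, satisfy $|g'|\le L_1$ there, and vanish at $0$.
\end{assumption}

\begin{assumption}\label{as:lip}
There is a nonincreasing function $A(\cdot)$ such that, for every $\rho\in(0,1/4]$, the following hold with $A=A(\rho)$ for $x,x'\in\cI$ and $z,z'\in[\rho,1-\rho]$.
\begin{enumerate}
\item[(i)] $V_x=\partial V/\partial x$ exists, $1/A\le V_x(x|z)\le A$, and $|V_x(x|z)-V_x(x'|z)|\le A|x-x'|$.
\item[(ii)] $|z-z'|/A\le|V(x|z)-V(x|z')|\le A|z-z'|$.
\item[(iii)] For $v=V(x|z)$ and $v'=V(x'|z')$, $F_v$ has a density $f_v\le A$ with $\int_{-A}^Af_v\ge1/A$, and $\|f_v-f_{v'}\|_1\le A|v-v'|$.
\end{enumerate}
\end{assumption}

Part (ii) is instrument relevance. The bounds may deteriorate in the tails of $Z$, which leaves room for instruments with unbounded support. We write $\mathcal P$ for the set of models that satisfy Assumptions \ref{as:iv}--\ref{as:lip} with the same $m$, $L$, $L_1$ and $A(\cdot)$.

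For a density $f$, let $I(f)=\int(f')^2/f$ if $f$ has an absolutely continuous version and $I(f)=\infty$ otherwise. Define
\begin{equation}\label{eq:J}
J(x)=\int_0^1I\big(f_{V(x|z)}\big)V_x(x|z)\dd z\in(0,\infty],
\end{equation}
with the convention $1/\infty=0$. If everything except $g$ were known, one observation would carry Fisher information $\int d^2J$ about a perturbation of $g$ in the direction $d$.

\begin{rem}
Sunada (2026) imposes relevance only on the set $\mathcal Z_\mu$ of instrument values that his estimator averages over. Conditioning on $Z$ lying in an interval preserves the model, so we can do the same by discarding the other observations. If $\mathcal Z_\mu$ is an interval, his Assumption 3.3 gives Assumption \ref{as:lip}, with constant $A$, for the subsample in a slightly larger interval, and his closed form for $g'$ gives Assumption \ref{as:g}. Theorem \ref{thm:clt} and Proposition \ref{prop:cmp} then apply with \eqref{eq:J} integrated over that interval.
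\end{rem}

\section{Estimation and uniform inference}\label{sec:est}

\subsection{Estimation}

We observe $n$ independent copies of $(Y,X,Z)$. Write $\ell=\log n$, $K_b(t)=K(t/b)/b$ and $\sK_bg(a)=\int K_b(t-a)g(t)\dd t$. All definitions are meant for large $n$.

\begin{assumption}\label{as:tune}
(i) $K$ is Lipschitz with compact support, $\int K=1$, and $\int t^jK(t)\dd t=0$ for $1\le j\le p$. (ii) $h\asymp n^{-\kappa}$ with $1/(2m+1)\le\kappa<1/3$. (iii) $\rho=\rho_n\downarrow0$, with $\rho_n\ge1/\ell$ and $A(\rho_n)\le\ell$ for large $n$.
\end{assumption}

A sequence as in (iii) always exists, and $\rho_n=1/\log\log n$ serves whenever $A(\rho)$ grows at most like a power of $1/\rho$. Let $B_K$ be the supremum of $|\int Kf-f(0)|$ over $f\in\Sigma(m,1)$ on $\mathbb R$. It is finite by (i), and $|\sK_bg-g|\le LB_Kb^m$ wherever the kernel window lies in $\cI$.

Let $k=\lceil n^{1/3}/h\rceil$ and $M=\lceil\ell\rceil$. Split the sample into folds $0,\dots,M+1$. Each of the first $M+1$ has size $k\lfloor n/(k\ell^2)\rfloor$. The last has size $N$, the largest multiple of $k$ that remains, so $N/n\to1$.

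We arrange each fold on the unit square. Order it by $Z$, cut it into $B$ consecutive blocks of $k$ observations, and order each block by $X$. The observation of rank $r$ in block $s$ occupies the \emph{cell} of points $(v,z)$ with $\lceil kv\rceil=r$ and $\lceil Bz\rceil=s$. The estimator is built in four steps.

\emph{Step 1: a rough fit.} This step uses fold $0$. Let $\mathcal R=\cI\times[2\rho,1-2\rho]$. For $(x,z)\in\mathcal R$, let $\check V(\cdot|z)$ be the empirical distribution function of $X$ in block $\lceil Bz\rceil$. Let $\check F(\cdot|x,z)$ be that of $Y$ among the observations whose $X_i$ lies in $\cI$ within $n^{-1/4}$ of $x$ and whose normalized $Z$-rank lies within $n^{-1/4}$ of $z$. Consider the triples $(g^\circ,V^\circ,F^\circ)$ such that
\begin{itemize}
\item $g^\circ$ is $\ell$-Lipschitz on $\cI$ and $g^\circ(0)=0$;
\item $V^\circ:\mathcal R\to[0,1]$ satisfies Assumption \ref{as:lip}(i) and (ii) with $A=\ell$;
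\item $(F^\circ_v)$ satisfies the bounds of Assumption \ref{as:lip}(iii) with $A=\ell$ for all $v,v'\in[0,1]$.
\end{itemize}
Let $(\hat g_0,\hat V,\hat F)$ be such a triple at which
\begin{equation}\label{eq:fit}
k^{1/2}\sup_{\mathcal R}|V^\circ-\check V|+n^{1/4}\sup_{y,\,(x,z)\in\mathcal R}\big|F^\circ_{V^\circ(x|z)}(y-g^\circ(x))-\check F(y|x,z)\big|
\end{equation}
is within one of its infimum. For measurability, take the first one in a fixed sequence that is dense under uniform convergence.

\emph{Step 2: scores.} Let $\cH$ be the Sobolev space on $\mathbb R$ with norm $\|\psi\|_\cH^2=\sum_{j=0}^3\|\psi^{(j)}\|_2^2$. For a density $f$ put
\begin{equation}\label{eq:score}
\psi_f=\arg\max_{\psi\in\cH}\Big\{2\int\psi'f-\int\psi^2f-\frac{\|\psi\|_\cH^2}{\ell}\Big\},\quad D(f)=\int\psi_f'f,\quad S(f)=\mathrm{Var}_f(\psi_f).
\end{equation}
This is a regularized version of $-f'/f$. Write $\hat\psi_v,\hat D_v,\hat S_v$ for these objects at the density of $\hat F_v$. With $\cZ=[3\rho,1-3\rho]$, let
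\begin{equation}\label{eq:Jhat}
\hat J(x)=\int_{\cZ}\hat D_{\hat V(x|z)}\hat V_x(x|z)\dd z,\qquad
\hat\sigma^2(x)=\frac1{\hat J(x)^2}\int_{\cZ}\hat S_{\hat V(x|z)}\hat V_x(x|z)\dd z.
\end{equation}

\emph{Step 3: weights.} Let $q(\cdot|t)$ be the density of $\hat V(t|z)$ when $z$ is drawn from the density $\hat D_{\hat V(t|z)}\hat V_x(t|z)/\hat J(t)$ on $\cZ$. Let $\Pi$ be the symmetric triangular density on $[-\gamma,\gamma]$, where $\gamma=\ell^{-4}$, and let $\beta(v|t)=\Pi(v-\hat V(t|\tfrac12))$. Define
\begin{equation}\label{eq:omega}
\begin{split}
\omega_{a,b}(t,v)={}&K_b(t-a)q(v|t)-\Pi(t-a)\Big\{\int K_b(u-a)q(v|u)\dd u-\beta(v|a)\Big\}\\
&-\big(\one\{t\le a\}-\one\{t\le0\}\big)\,\partial_t\beta(v|t).
\end{split}
\end{equation}
The first term is the local likelihood weight. The other two are of smaller order and are chosen so that
\begin{equation}\label{eq:marg}
\int\omega_{a,b}(t,v)\dd v=K_b(t-a),\qquad\int\omega_{a,b}(t,v)\dd t=\beta(v|0).
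\end{equation}
Hence a function of $v$ alone contributes the same amount at every $(a,b)$. The last term plays the role of Sunada's integration from $0$ to $x$.

\emph{Step 4: updating.} Let $\mathcal B=\{(t,\hat V(t|z)):(t,z)\in\mathcal R\}$. For $(t,v)\in\mathcal B$ let $\hat z(t,v)$ solve $\hat V(t|z)=v$. In a given fold, \emph{assign} the point $(t,v)$ to the observation $i=i(t,v)$ whose cell contains $(v,\hat z(t,v))$. Let $\cI_j$ be the set of points of $\cI$ at distance at least $2j\gamma$ from its endpoints. For $j=1,\dots,M+1$ in turn, put $\tilde g=\sK_h\hat g_{j-1}$ and compute from fold $j$
\begin{equation}\label{eq:G}
G_j(a,b)=\sK_b\tilde g(a)+\iint\omega_{a,b}(t,v)\,\frac{\hat\psi_v\big(Y_i-\tilde g(X_i)\big)}{\hat D_v}\dd t\dd v,\qquad a\in\cI_j,\ b\in[h,\ell h].
\end{equation}
Set $\hat g_j=G_j(\cdot,h)-G_j(0,h)$ on $\cI_j$ and $\hat g_j=0$ elsewhere. The estimator is
\[
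\hat g(x)=G_{M+1}(x,b(x))-G_{M+1}(0,h),\qquad x\in\cX .
\]
The \emph{bandwidth function} $b:\cX\to[h,\ell h]$ may be any $1$-Lipschitz function computed from fold $0$.

\begin{thm}\label{thm:clt}
Let Assumptions \ref{as:iv}--\ref{as:lip} and \ref{as:tune} hold, and take $b\equiv h$. For every $x\in\cX\setminus\{0\}$,
\[
\sqrt{nh}\,\big\{\hat g(x)-g(x)-\mathrm{bias}_n(x)\big\}\rightsquigarrow N\Big(0,\ \frac{\|K\|_2^2}{J(x)}+\frac{\|K\|_2^2}{J(0)}\Big),
\]
where $\mathrm{bias}_n(x)=\sK_hg(x)-g(x)-\sK_hg(0)=O(h^m)$. The bias may be omitted if $\kappa>1/(2m+1)$.
\end{thm}
\begin{proof}See Appendix \ref{app:clt}.\end{proof}

The bias involves neither the first stage nor the error distribution, and the rate-optimal bandwidth is allowed. The next result compares the variance with \eqref{eq:sunada}.

\begin{prop}\label{prop:cmp}
Suppose that the conditions of Theorem 3.5 of Sunada (2026) also hold, with the same kernel and any weight $\mu$. Then $\sigma_\mu^2(a)>\|K\|_2^2/J(a)$ for $a=x$ and for $a=0$.
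\end{prop}
\begin{proof}See Appendix \ref{app:cmp}.\end{proof}

To compare $\hat g$ with all estimators we turn to the uniform norm. Let $\varphi$ minimize $\|\varphi\|_2$ among the functions in $\Sigma(m,1)$ on $\mathbb R$ with $\varphi(0)=1$. A minimizer exists and has compact support (Donoho, 1994; Leonov, 1997, 1999). Define
\begin{equation}\label{eq:r}
r_n(x)=L\left\{\frac{2\log n}{(2m+1)L^2\|\varphi\|_2^2\,nJ(x)}\right\}^{m/(2m+1)}.
\end{equation}
By the \emph{sharp tuning} we mean
\[
K=\frac{\varphi}{\int\varphi},\qquad h=n^{-1/(2m+1)},\qquad b(x)=\left\{\frac{2\log n}{(2m+1)L^2\|\varphi\|_2^2\,n\hat J(x)}\right\}^{1/(2m+1)},
\]
with $b(x)$ truncated to $[h,\ell h]$. Appendix \ref{app:band} checks that these choices are admissible.

\begin{thm}\label{thm:sharp}
Fix a first stage and a law of $(\varepsilon,\eta)$ that satisfy Assumptions \ref{as:iv} and \ref{as:lip}, with $J$ finite and continuous on $\cX$.
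\begin{enumerate}
\item[(i)] Under Assumption \ref{as:tune}(iii) and the sharp tuning, for every $\vartheta>1$,
\[
\inf_{g\in\mathcal G}P_g\big(|\hat g-g|\le\vartheta r_n\text{ on }\cX\big)\to1.
\]
\item[(ii)] For every $\vartheta\in(0,1)$ and every interval $\mathcal J\subset\cX$ of positive length,
\[
\sup_{\bar g}\inf_{g\in\mathcal G}P_g\big(|\bar g-g|\le\vartheta r_n\text{ on }\mathcal J\big)\to0.
\]
The supremum is over all estimators, including those that depend on $Q$ and on the law of $(\varepsilon,\eta)$.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix \ref{app:sharp}.\end{proof}

Because $\mathcal J$ is arbitrary, accuracy cannot be gained in one region by giving it up in another.

\subsection{Uniform inference}

Let $\mathbb B$ be a two-sided Brownian motion independent of the data, and put
\[
W(a,b)=\frac{\hat\sigma(a)}{\sqrt N}\int K_b(t-a)\dd\mathbb B(t),\quad
\hat s(x)=\frac{\hat\sigma(x)\|K\|_2}{\sqrt{Nb(x)}},\quad
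\mathbb W(x)=\frac{W(x,b(x))-W(0,h)}{\hat s(x)}.
\]
Let $c_n$ be the $1-\alpha$ quantile of $\sup_{\cX}|\mathbb W|$ given the data. The band is
\begin{equation}\label{eq:band}
\mathcal C_n(x)=[\hat g(x)-w_n(x),\ \hat g(x)+w_n(x)],\qquad w_n(x)=c_n\hat s(x)+LB_K\{b(x)^m+h^m\}.
\end{equation}

\begin{thm}\label{thm:band}
Let Assumption \ref{as:tune} hold and let $\alpha\in(0,1)$. There are $c,C>0$ such that:
\begin{enumerate}
\item[(i)] $\inf_{P\in\mathcal P}P\big(g(x)\in\mathcal C_n(x)\text{ for all }x\in\cX\big)\ge1-\alpha-Cn^{-c}$.
\item[(ii)] If $\kappa>1/(2m+1)$, the coverage probability is within $Cn^{-c}$ of $1-\alpha$ for all $P\in\mathcal P$. This remains true when the term in $L$ is dropped from \eqref{eq:band}.
\item[(iii)] In the setting of Theorem \ref{thm:sharp}(i), $\inf_{g\in\mathcal G}P_g(w_n\le\vartheta r_n\text{ on }\cX)\to1$ for every $\vartheta>1$.
\end{enumerate}
\end{thm}
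\begin{proof}See Appendix \ref{app:band}.\end{proof}

Parts (i) and (ii) give the honesty that Theorem 3.8 of Sunada (2026) leaves open, and they need no high-level condition on the studentizer. The width in (iii) is minimax. Indeed, take any band with asymptotic coverage at least $1-\alpha$ over $\mathcal G$ and half-width $\bar w_n$. Theorem \ref{thm:sharp}(ii), applied to its midpoint, gives $\limsup_n\inf_gP_g(\bar w_n\le\vartheta r_n\text{ on }\mathcal J)\le\alpha$ for every $\vartheta<1$.

\begin{rem}
The sharp tuning takes $m$ and $L$ as known, and we do not treat $m\le1$. The results are asymptotic. The logarithmic constants and the fit \eqref{eq:fit} were chosen to keep the proofs short, and we make no claim about finite-sample performance. Any rough fit that obeys the constraints of Step 1 and the bounds of Lemma \ref{lem:fit} can replace \eqref{eq:fit}.
\end{rem}

\section{An example}\label{sec:ex}

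Let $Z$ and $\eta$ be independent standard normal variables and let $X=\chi(\eta-\pi Z)$. Here $\pi\ne0$, and $\chi$ is twice continuously differentiable with $\chi'>0$ and has $\cI$ in its range. The first stage simulated by Sunada (2026) is of this form. Let $\varepsilon=\varrho\eta+\zeta$, where $\zeta$ is independent of $(\eta,Z)$ and has finite Fisher information $I_\zeta$.

On the uniform scale $V(x|z)=\Phi(\chi^{-1}(x)+\pi\Phi^{-1}(z))$, and $f_v$ is the density of $\zeta$ shifted by $\varrho\Phi^{-1}(v)$. Assumption \ref{as:lip} holds with $A(\rho)$ polynomial in $1/\rho$, and $J=I_\zeta f_X$. The strength of the instrument therefore affects \eqref{eq:r} only through $f_X$.

If $\zeta\sim N(0,1-\varrho^2)$, then $\varepsilon$ is standard normal, and $r_n$ is $(1-\varrho^2)^{m/(2m+1)}$ times the minimax error that Ga\"iffas (2007) finds for an exogenous regressor with the same density and standard normal errors. In this sense endogeneity makes $g$ strictly easier to estimate, since the instrument reveals part of the error. If $\zeta$ is standard Cauchy, then $J=f_X/2$, although $Y$ has no mean.

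\appendix

\section{Proof of Theorem \ref{thm:clt}}\label{app:clt}

Constants $c,C>0$ may change from line to line. They do not depend on $n$, on the fold, or on $P\in\mathcal P$, and $n$ is taken large. We write $a\lesssim b$ for $a\le C\ell^Cb$, so \emph{this symbol hides powers of $\log n$}. An event holds with high probability (w.h.p.) if its complement has probability smaller than any fixed power of $1/n$, uniformly over $\mathcal P$. Every fold has size $\gtrsim n$. Put $\tau=(nh)^{-1/2}$ and $\delta=k^{-1/2}$. Assumption \ref{as:tune}(ii) gives
\begin{equation}\label{eq:rates}
\delta\le n^{-c}h,\qquad k/n+n^{-1/2}\le n^{-c}\min(\tau,\delta),\qquad\delta+\tau\le n^{-1/6},\qquad h^m\le C\tau .
\end{equation}

For $v$ outside the interval $V(\cI\times[\rho,1-\rho])$, redefine $f_v$ to be its value at the nearest endpoint. The bounds of Assumption \ref{as:lip}(iii) then hold on $[0,1]$ with $A=\ell$. An observation with $(X_i,Z_i)\in\cI\times[\rho,1-\rho]$ still has conditional error density $f_{U_i}$, and only the outcomes of such observations will appear.

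\begin{lem}\label{lem:score}
Let $f$ and $f^\circ$ be densities that are bounded by $\ell$ and give mass at least $1/\ell$ to $[-\ell,\ell]$, with distribution functions $F$ and $F^\circ$. Then
\begin{enumerate}
\item[(i)] $\|\psi_f\|_\cH\le\ell$ and $1\lesssim S(f)\le D(f)\le\ell$;
\item[(ii)] $\|\psi_f-\psi_{f^\circ}\|_\cH+|D(f)-D(f^\circ)|+|S(f)-S(f^\circ)|\lesssim\min\{\|f-f^\circ\|_1,\|F-F^\circ\|_\infty^{1/2}\}$;
\item[(iii)] $D(f)^2\le I(f)S(f)$, and $D(f)\uparrow I(f)$ as $n\to\infty$ with $f$ fixed.
\end{enumerate}
\end{lem}

\begin{proof}
We have $\|\psi^{(j)}\|_\infty\le\|\psi\|_\cH$ for $j\le2$. The objective in \eqref{eq:score} is a continuous, strongly concave quadratic, so it has a unique maximizer, characterized by
\begin{equation}\label{eq:foc}
\int\psi_f\phi f+\langle\psi_f,\phi\rangle_\cH/\ell=\int\phi'f\qquad\text{for all }\phi\in\cH .
\end{equation}
Taking $\phi=\psi_f$ shows that $D=\int\psi_f^2f+\|\psi_f\|^2_\cH/\ell$ and that $D$ is the maximal value.

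(i) The upper bounds follow from this identity and $D\le\|\psi_f\|_\cH$. Next choose $\phi\in C_c^\infty$ with $\phi'=1$ on $[-\ell,\ell]$, $\phi'\ge-1/(2\ell)$ everywhere and $\|\phi\|_\cH\lesssim1$. Then $\int\phi'f\ge1/(2\ell)$, and maximizing over multiples of $\phi$ gives $D\gtrsim1$.

To bound $S$, write $\psi=\psi_f$. For $u>0$ let $E=\{|\psi-\int\psi f|<u\}$, and let $\bar\psi$ be $\psi-\int\psi f$ truncated to $[-u,u]$. Integration by parts gives
\[
\int_E(\psi')^4=\int\bar\psi'(\psi')^3=-3\int\bar\psi(\psi')^2\psi''\le3u\ell^3 .
\]
By H\"older's inequality on $E$ and Chebyshev's off $E$, $D\le(3u\ell^4)^{1/4}+\ell S/u^2$. Choosing $u$ so that the first term equals $D/2$ gives $S\gtrsim1$.

(ii) Suppose $\|\phi\|_2^2+\|\phi'\|_2^2\le1$. Then $|\int\phi(f-f^\circ)|\le\|f-f^\circ\|_1$. Moreover $\phi$ minus its truncation to $[-u,u]$ vanishes off a set of measure at most $u^{-2}$, so it has total variation at most $1/u$. Thus $|\int\phi(f-f^\circ)|\le2u+\|F-F^\circ\|_\infty/u$ for all $u>0$, and hence
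\begin{equation}\label{eq:dual}
\Big|\int\phi(f-f^\circ)\Big|\le3\min\{\|f-f^\circ\|_1,\|F-F^\circ\|_\infty^{1/2}\}.
\end{equation}
Now take $\phi=\psi_f-\psi_{f^\circ}$ in \eqref{eq:foc} for both densities and subtract. This gives $\|\phi\|_\cH^2/\ell\le\int(\phi'-\psi_{f^\circ}\phi)(f-f^\circ)$. The function $\phi'-\psi_{f^\circ}\phi$ and its derivative have $L^2$ norms $\lesssim\|\phi\|_\cH$, so \eqref{eq:dual} gives the bound on $\|\phi\|_\cH$. The bounds for $D$ and $S$ follow by applying \eqref{eq:dual} to multiples of $\psi_f'$, $\psi_f$ and $\psi_f^2$.

(iii) If $I(f)<\infty$, then $D=-\int(\psi_f-\int\psi_ff)f'$, and the Cauchy--Schwarz inequality gives $D^2\le IS$. In particular $D\le I$. Conversely, whether finite or not, $I(f)$ is the supremum of $(\int\phi'f)^2/\int\phi^2f$ over $\phi\in C_c^1$ (Huber, 1981, Section 4.4). By scaling and mollification it is the supremum of $2\int\phi'f-\int\phi^2f$ over $C_c^\infty\subset\cH$. The penalty in \eqref{eq:score} decreases to zero, so $D\uparrow I$.
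\end{proof}

Write $\psi_v=\psi_{f_v}$ and
\[
J_n(x)=\int_{\cZ}D(f_{V(x|z)})V_x\dd z,\qquad S_n(x)=\int_{\cZ}S(f_{V(x|z)})V_x\dd z,\qquad\sigma_n^2=S_n/J_n^2 .
\]
By parts (i) and (ii), the functions $J_n,S_n,\sigma_n,\hat J,\hat\sigma$, their reciprocals and their Lipschitz constants are $\lesssim1$ on $\cI$. Part (iii) and the Cauchy--Schwarz inequality give $J_n^2\le JS_n$, and part (i) gives $S_n\le J_n$. With monotone convergence we obtain
\begin{equation}\label{eq:sandwich}
1/J\le\sigma_n^2\le1/J_n,\qquad J_n\uparrow J\text{ pointwise on }\cI .
\end{equation}

If observation $i$ has $X$-rank $r$ in its block, let $U_i^*$ be the $r$th smallest value of $U$ in that block. Blocks are formed from $Z$ alone, and $U$ is independent of $Z$. So the vectors of order statistics of $U$ in different blocks are independent, each distributed as the order statistics of $k$ uniform variables. The Dvoretzky--Kiefer--Wolfowitz (DKW) inequality and Chernoff's bound show that w.h.p., for every $i$, every $(v,z)$ in its cell and every $i'$ in its block,
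\begin{equation}\label{eq:basic}
|Z_i-z|+|U_i^*-v|\lesssim\delta,\qquad|Z_i-Z_{i'}|\lesssim k/n .
\end{equation}

\begin{lem}\label{lem:fit}
W.h.p., uniformly over $(x,z)\in\mathcal R$, we have $|\hat V-V|\lesssim\delta$ and $|\hat g_0-g|\lesssim n^{-1/6}$, and
\[
\|\hat\psi_{\hat V(x|z)}-\psi_{V(x|z)}\|_\cH+|\hat D_{\hat V(x|z)}-D(f_{V(x|z)})|+|\hat J(x)-J_n(x)|+|\hat\sigma(x)-\sigma_n(x)|\le n^{-c}.
\]
\end{lem}

\begin{proof}
The indicator of $X_i\le x$ lies between those of $U_i<V(x|Z_i)$ and $U_i\le V(x|Z_i)$. So \eqref{eq:basic} gives $|\check V-V|\lesssim\delta$ on $\mathcal R$.

Normalized ranks are within $\lesssim n^{-1/2}$ of the $Z_i$. Each window used for $\check F$ therefore contains a square of a fixed grid with mesh $n^{-1/4}/4$, and w.h.p. holds $\gtrsim n^{1/2}$ observations. There are at most $(n+1)^4$ distinct windows. Given all $(X_i,Z_i)$, the outcomes in a window are independent, and by \eqref{eq:id} their distribution functions are within $\lesssim n^{-1/4}$ of $F_{Y|X,Z}(\cdot|x,z)$. Hoeffding's inequality, applied at $n$ quantiles of the average of these distribution functions, gives $|\check F-F_{Y|X,Z}|\lesssim n^{-1/4}$.

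The true triple is feasible, so \eqref{eq:fit} is $\lesssim1$ at the truth and hence at the fit. Thus $|\hat V-V|\lesssim\delta$ and, with $d=g-\hat g_0$,
\begin{equation}\label{eq:shift}
\sup_y|\hat F_v(y)-F_v(y-d(x))|\lesssim n^{-1/6}\qquad\text{whenever }v=V(x|z),\ (x,z)\in\mathcal R .
\end{equation}
Let $|x-x'|\le1/(4\ell^2)$ and $v=V(x|\frac12)$. By Assumption \ref{as:lip}(i) and (ii), $v=V(x'|z')$ for some $z'\in[\frac14,\frac34]$. Put $u=|d(x)-d(x')|$. Applying \eqref{eq:shift} at $x$ and at $x'$ shows that $F_v$ gives mass $\lesssim n^{-1/6}$ to every interval of length $u$. If $u>0$, covering $[-\ell,\ell]$ by such intervals gives $1/\ell\lesssim(1+2\ell/u)n^{-1/6}$, so $u\lesssim n^{-1/6}$. Any point of $\cI$ is reached from $0$ in $O(\ell^2)$ such steps, and $d(0)=0$. Hence $|d|\lesssim n^{-1/6}$.

Now \eqref{eq:shift} gives $\|\hat F_{\hat V(x|z)}-F_{V(x|z)}\|_\infty\lesssim n^{-1/6}$. Comparing difference quotients at step $\delta^{1/2}$ gives $|\hat V_x-V_x|\lesssim\delta^{1/2}$. Lemma \ref{lem:score} yields the remaining claims.
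\end{proof}

From now on we condition on a realization of fold $0$ for which these bounds hold. The point of the next lemma is its second bound, which is of smaller order than $\tau$ although $\delta$ is not.

\begin{lem}\label{lem:sort}
Suppose \eqref{eq:basic} holds. Let $(v,z)$ lie in the cell of observation $i$, with $z\in[2\rho,1-2\rho]$. Suppose that $X_i\in\cI_{1/2}$ or $v\in\hat V(\cI_{1/2}|z)$. Then $X_i\in\cI$, $v=\hat V(t|z)$ for a unique $t\in\cI$, and
\[
|X_i-t|+|U_i-V(t|z)|\lesssim\delta,\qquad|U_i-U_i^*|\lesssim k/n .
\]
\end{lem}

\begin{proof}
By \eqref{eq:basic} all instrument values in the block lie in $[\rho,1-\rho]$. Let $[x]$ be the point of $\cI$ nearest to $x$, and let $\pi_z$ be the projection onto the interval $V(\cI|z)$. For $i'$ in the block, $V([X_{i'}]|Z_{i'})=\pi_{Z_{i'}}(U_{i'})$. Hence
\[
|V([X_{i'}]|Z_i)-\pi_{Z_i}(U_{i'})|\le2\ell|Z_{i'}-Z_i|\lesssim k/n .
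\]
Sorting two lists does not increase their maximal distance, and both $V([\cdot]|Z_i)$ and $\pi_{Z_i}$ are nondecreasing. Comparing the sorted lists at the rank of $X_i$ gives $|\pi_{Z_i}(U_i)-\pi_{Z_i}(U_i^*)|\lesssim k/n$.

Under the first hypothesis $U_i$, and under the second $U_i^*$, lies in $V(\cI|Z_i)$ at distance at least $\gamma/(2\ell)$ from its endpoints. So both projections are interior points and $\pi_{Z_i}$ can be dropped. This gives $X_i\in\cI$ and the second bound. It also gives $|\hat V(X_i|z)-v|\lesssim\delta$, and the rest follows from $\hat V_x\ge1/\ell$.
\end{proof}

\begin{lem}\label{lem:weights}
Let $a\in\cI_1$ and $b\in[h,\ell h]$, and write $\omega=\omega_{a,b}$.
\begin{enumerate}
\item[(i)] $\omega$ satisfies \eqref{eq:marg}. It vanishes unless $(t,v)\in\mathcal B$ and $t$ is within $\gamma$ of the segment from $0$ to $a$.
\item[(ii)] $q\lesssim1$ and $|\omega-K_b(t-a)q|\lesssim1$. Hence $\|\omega\|_1\lesssim1$ and $\|\omega\|_2\lesssim h^{-1/2}$.
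\item[(iii)] The points assigned to one observation have area $\lesssim1/n$. The integral of $|\omega|$ over the points assigned to one block is $\lesssim k/n$.
\end{enumerate}
\end{lem}

\begin{proof}
Both $q(\cdot|t)$ and $\beta(\cdot|t)$ integrate to one, and $\int_0^a\partial_t\beta\dd t=\beta(\cdot|a)-\beta(\cdot|0)$. This gives \eqref{eq:marg}. The restriction on $t$ is visible in \eqref{eq:omega}. Wherever $\omega\neq0$, the point $v$ is within $2\ell\gamma=2\ell^{-3}$ of $\hat V(t|\cZ)$, while $\hat V(t|[2\rho,1-2\rho])$ contains the neighborhood of that set of radius $\rho/\ell\ge\ell^{-2}$. This proves (i).

The function $\hat z$ is $\ell$-Lipschitz in $v$, so $q\lesssim1$. Also $\Pi$ and $|\Pi'|$ are $\lesssim1$. This proves (ii).

A block corresponds to a $z$-interval of length $1/B\lesssim k/n$. For fixed $v$, the $t$ that $\hat z$ maps into this interval form a set of diameter at most $\ell^2/B$, and a cell has width $1/k$ in $v$. For fixed $t$, the corresponding $v$ form a set of diameter at most $\ell/B$, and $|\omega|\lesssim1+|K_b(t-a)|$. This proves (iii).
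\end{proof}

Let $N_j$ be the size of fold $j$ and define
\[
T_j(a,b)=\frac1{N_jJ_n(a)}\sum_{i\in\text{fold }j}K_b(X_i-a)\one\{Z_i\in\cZ\}\Big\{\psi_{U_i}(\varepsilon_i)-\int\psi_{U_i}f_{U_i}\Big\}.
\]

\begin{lem}\label{lem:step}
Condition on folds $0,\dots,j-1$, and suppose that $e=\tau+\sup_{\cI_{j-1}}|\hat g_{j-1}-g|\le n^{-1/8}$. There is a number $\Gamma$ such that w.h.p.
\[
\sup_{a\in\cI_j,\ b\in[h,\ell h]}\big|G_j(a,b)-\sK_bg(a)-T_j(a,b)-\Gamma\big|\le n^{-c}e .
\]
\end{lem}

\begin{proof}
The expression inside the supremum is Lipschitz in $(a,b)$ with constant at most $n^C$. By a union bound over a grid of polynomial size, it suffices to treat one pair $(a,b)$. Let $\mathcal A$ be generated by the $(X_i,Z_i)$ of fold $j$, and work on the $\mathcal A$-measurable event \eqref{eq:basic}. By Lemma \ref{lem:weights}(i), Lemma \ref{lem:sort} applies wherever $\omega\ne0$.

\emph{Step 1: linearization.} Let $d=g-\tilde g=(g-\sK_hg)+\sK_h(g-\hat g_{j-1})$. Within distance $3\gamma/2$ of $\cI_j$ we have $|d|\le C(h^m+e)\le Ce$ and $|d'|\le C(h^{m-1}+e/h)\le Ce/h$. Since $Y_i-\tilde g(X_i)=\varepsilon_i+d(X_i)$,
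\[
\big|\hat\psi_v(Y_i-\tilde g(X_i))-\hat\psi_v(\varepsilon_i)-d(t)\hat\psi_v'(\varepsilon_i)\big|\lesssim e\delta/h+e^2\le n^{-c}e .
\]
Lemmas \ref{lem:score}--\ref{lem:sort} give $\|\hat\psi_v-\psi_{U_i}\|_\cH\le n^{-c}$ and $|\int\hat\psi_v'f_{U_i}-\hat D_v|\le n^{-c}$. Define
\[
\lambda(v,u)=\frac{\int\hat\psi_vf_u}{\hat D_v},\qquad
\nu_0=\frac{\hat\psi_v(\varepsilon_i)-\int\hat\psi_vf_{U_i}}{\hat D_v},\qquad
\nu_1=\frac{\hat\psi_v'(\varepsilon_i)-\int\hat\psi'_vf_{U_i}}{\hat D_v}.
\]
By \eqref{eq:marg}, $\iint\omega\,d(t)=\sK_bg(a)-\sK_b\tilde g(a)$. As $\|\omega\|_1\lesssim1$, it follows that
\begin{equation}\label{eq:dec}
G_j(a,b)=\sK_bg(a)+\iint\omega\,\lambda(v,U_i)+\iint\omega\,\nu_0+\iint\omega\,d(t)\nu_1+O(n^{-c}e).
\end{equation}

\emph{Step 2: the control function cancels.} The function $\lambda(v,\cdot)$ has Lipschitz constant $\lesssim1$. By Lemma \ref{lem:sort}, replacing $U_i$ by $U_i^*$ in the first integral costs $\lesssim k/n$. We study the resulting integral without conditioning on $\mathcal A$. At the point $(t,v)$, the variable $U_i^*$ is the $\lceil kv\rceil$th order statistic of the block with the fixed index $\lceil B\hat z(t,v)\rceil$. So $\bar\lambda(v)=\mathbb E\lambda(v,U_i^*)$ does not depend on $t$, and \eqref{eq:marg} gives
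\[
\mathbb E\iint\omega\,\lambda(v,U_i^*)=\int\beta(v|0)\bar\lambda(v)\dd v=:\Gamma ,
\]
which does not depend on $(a,b)$. The centered integral is a sum of $B$ independent centered terms, one for each block. By Lemma \ref{lem:weights}(iii), each is in absolute value $\lesssim(k/n)(\Delta+\mathbb E\Delta)$, where $\Delta$ is the supremum of $|U_i^*-v|$ over the block. The DKW inequality makes $\Delta$ sub-Gaussian with scale $C\delta$. The sum is therefore $\lesssim B^{1/2}(k/n)\delta\le n^{-1/2}$ w.h.p. By \eqref{eq:rates}, the first integral in \eqref{eq:dec} is $\Gamma+O(n^{-c}\tau)$.

\emph{Step 3: small noise terms.} Given $\mathcal A$, the $\varepsilon_i$ are independent. Consider an integral over disjoint regions of area $\lesssim1/n$, one for each observation. Suppose that on the $i$th region the integrand is, given $\mathcal A$, a centered function of $\varepsilon_i$, and that it is bounded by an $\mathcal A$-measurable envelope $E$. By the Cauchy--Schwarz inequality, the squared bounds of the contributions sum to $\lesssim\|E\|_2^2/n$. Hoeffding's inequality then shows that
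\begin{equation}\label{eq:hoef}
\text{the integral is }\lesssim n^{-1/2}\|E\|_2\text{ in absolute value w.h.p.}
\end{equation}
By Lemma \ref{lem:weights}, the last integral in \eqref{eq:dec} is thus $\lesssim\tau e$, and $\iint\{\omega-K_b(t-a)q\}\nu_0$ is $\lesssim n^{-1/2}$.

\emph{Step 4: the main noise term.} It remains to treat $\iint K_b(t-a)q\,\nu_0$. Use the definition of $q$ to pass to the variables $(t,z)$, and then substitute $v=\hat V(t|z)$ for $t$. The factors $\hat D_v$ and $\hat V_x$ cancel. We obtain the integral over the unit square of
\[
K_b(t-a)\hat J(t)^{-1}\one\{z\in\cZ\}\Big\{\hat\psi_v(\varepsilon_i)-\int\hat\psi_vf_{U_i}\Big\}.
\]
Here $i$ occupies the cell containing $(v,z)$, $t$ solves $\hat V(t|z)=v$, and the integrand is zero if there is no solution. Cells have area $1/N_j$, so $T_j(a,b)$ is the integral over the unit square of
\[
K_b(X_i-a)J_n(a)^{-1}\one\{Z_i\in\cZ\}\Big\{\psi_{U_i}(\varepsilon_i)-\int\psi_{U_i}f_{U_i}\Big\}.
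\]
Wherever either integrand is nonzero, Lemma \ref{lem:sort} applies and $|t-a|\le Cb$. This set has area $\lesssim h$. On it the kernel factors differ by $\lesssim\delta/h^2$, while the second factors and the braces differ by at most $n^{-c}$. The indicators differ only if $z$ is within $\lesssim\delta$ of an endpoint of $\cZ$, and this happens on a subset of area $\lesssim h\delta$. So the difference of the integrands has an envelope with $\|E\|_2\lesssim h^{-1/2}(\delta/h+n^{-c}+\delta^{1/2})$. By \eqref{eq:hoef} and \eqref{eq:rates}, the two integrals differ by at most $n^{-c}\tau$ w.h.p. Since $\tau\le e$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Each $T_j(a,b)$ is a sum of independent centered terms of size $\lesssim\tau^2$. Since $(X,Z)$ has density $V_x$,
\begin{equation}\label{eq:cov}
\begin{split}
\mathrm{Cov}\big(T_j(a,b),T_j(a',b')\big)&=\int\frac{K_b(t-a)K_{b'}(t-a')S_n(t)}{N_jJ_n(a)J_n(a')}\dd t\\
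&=\frac{\sigma_n(a)\sigma_n(a')}{N_j}\int K_b(t-a)K_{b'}(t-a')\dd t+O(n^{-c}\tau^2).
\end{split}
\end{equation}
Bernstein's inequality on a grid gives $\sup|T_j|\lesssim\tau$ w.h.p.

Let $e_j=\tau+\sup_{\cI_j}|\hat g_j-g|$. Lemma \ref{lem:fit} gives $e_0\le n^{-1/8}$. If $e_{j-1}\le n^{-1/8}$, then Lemma \ref{lem:step} gives $e_j\le n^{-c}e_{j-1}+C\ell^C\tau\le n^{-1/8}$ w.h.p., because $\Gamma$ cancels in $\hat g_j$. The constants do not depend on $j$, and $M\to\infty$, so $e_M\lesssim\tau$ w.h.p. Apply the lemma once more and write $T=T_{M+1}$. W.h.p.,
\begin{equation}\label{eq:exp}
\sup_{x\in\cX}\big|\hat g(x)-\{\sK_{b(x)}g(x)-\sK_hg(0)\}-\{T(x,b(x))-T(0,h)\}\big|\le n^{-c}\tau .
\end{equation}

Now let $b\equiv h$ and $x\ne0$. The kernels at $x$ and $0$ eventually have disjoint supports. By \eqref{eq:cov}, \eqref{eq:sandwich} and $N/n\to1$, the variance of $\sqrt{nh}\{T(x,h)-T(0,h)\}$ tends to $\|K\|_2^2\{1/J(x)+1/J(0)\}$. The summands are uniformly $\lesssim\tau$. Lindeberg's theorem completes the proof if the limit is positive, and Chebyshev's inequality does if it is zero.
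\end{proof}

\section{Proof of Proposition \ref{prop:cmp}}\label{app:cmp}

We return to the original scale of $Z$, on which $J(a)=\int I(f_{V(a|z)})f_{X,Z}(a,z)\dd z$. Sunada's variance is $\sigma_\mu^2(a)=\|K\|_2^2\int\mathbb E[c_a(Y,z)^2|X=a,Z=z]f_{X,Z}(a,z)\dd z$, where
\[
c_a(y,z)=\int\frac{\mu(u,z)\big[F_{Y|X,Z}(u|a,z)-\one\{y\le u\}\big]}{f_{Y,X,Z}(u,a,z)}\dd u .
\]
Here $\iint\mu=1$, and $\mu$ vanishes unless $z$ lies in a compact subset $\mathcal Z_\mu$ of the interior of the support of $Z$. The function $c_a$ is bounded, and $\partial_yc_a=\mu/f_{Y,X,Z}$. Thus
\[
\int_{\mathcal Z_\mu}\mathbb E[\partial_yc_a(Y,z)|X=a,Z=z]\,f_{X,Z}(a,z)\dd z=1 .
\]
Suppose $J(a)<\infty$. By \eqref{eq:id}, the conditional density of $Y$ is a shift of $f_{V(a|z)}$. Integration by parts in $y$ and the Cauchy--Schwarz inequality give
\[
1\le\frac{\sigma_\mu^2(a)}{\|K\|_2^2}\int_{\mathcal Z_\mu}I(f_{V(a|z)})f_{X,Z}(a,z)\dd z .
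\]
The last integral is strictly less than $J(a)$, because $I>0$, $V_x>0$ and $P(Z\notin\mathcal Z_\mu)>0$. If $J(a)=\infty$, we need only $\sigma_\mu^2(a)>0$. This holds because $\partial_yc_a\ne0$ on an open set on which $f_{Y,X,Z}(\cdot,a,\cdot)>0$. \qed

\section{Proof of Theorem \ref{thm:band}}\label{app:band}

We use three published bounds. Let $\xi$ be a centered Gaussian vector in $\mathbb R^{\mathsf d}$, $\mathsf d\ge3$, with all variances in $[1/2,2]$.
\begin{enumerate}
\item[(a)] Suppose $\xi_1,\dots,\xi_N$ are i.i.d.\ and centered, have the covariance of $\xi$, and have coordinates bounded by $H\ge1$. Then the probabilities that $N^{-1/2}\sum\xi_i$ and $\xi$ fall in any rectangle differ by at most $C\{H^2\log^7(\mathsf dN)/N\}^{1/6}$ (Chernozhukov, Chetverikov and Kato, 2017, Proposition 2.1).
\item[(b)] $P(\xi\le y+u)-P(\xi\le y)\le Cu\sqrt{\log\mathsf d}$ for $y\in\mathbb R^{\mathsf d}$ and $u>0$ (Nazarov's inequality; ibid., Lemma A.1).
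\item[(c)] If the covariances of a centered Gaussian vector $\xi'$ differ from those of $\xi$ by at most $\Delta$, then $\sup_y|P(\xi'\le y)-P(\xi\le y)|\le C\Delta^{1/2}\log\mathsf d$ (Chernozhukov, Chetverikov, Kato and Koike, 2022, Proposition 2.1).
\end{enumerate}

\begin{proof}[Proof of parts (i) and (ii)]
Condition on fold $0$ as before, and let $\mathbb T(x)=\{T(x,b(x))-T(0,h)\}/\hat s(x)$. We have $\tau\lesssim\hat s\lesssim\tau$. By \eqref{eq:cov} and Lemma \ref{lem:fit}, the covariance functions of $\mathbb T$ and $\mathbb W$ differ by at most $n^{-c}$. At a fixed $x\ne0$ the variance of $\mathbb W$ is at least one, so $c_n\ge u_0:=\Phi^{-1}(1-\alpha/2)>0$.

The paths of $\mathbb T$ have Lipschitz constant at most $n^C$, and the increments of $\mathbb W$ have standard deviation $\lesssim|x-x'|/h$. By Dudley's entropy bound and Gaussian concentration, there is a grid of polynomial size on which, w.h.p., the maxima of $|\mathbb T|$ and $|\mathbb W|$ are within $1/n$ of their suprema.

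Consider the grid points at which $\mathrm{Var}\,\mathbb W(x)<\ell^{-4}$. At all of them both processes are w.h.p. below $u_0/2$ in absolute value, by Bernstein's inequality and the Gaussian tail bound. These points can be discarded. Divide each remaining coordinate by the standard deviation of $\mathbb W(x)$, and adjoin its negative. Then (a) applies with $H\lesssim h^{-1/2}$, and (c) applies with $\Delta\le n^{-c}$. Together with (b), they show that for each $c'>0$ there is $c>0$ such that
\[
\big|P(\sup|\mathbb T|\le c_n+u)-P(\sup|\mathbb W|\le c_n+u')\big|\le Cn^{-c}\qquad\text{for }|u|,|u'|\le n^{-c'} .
\]
The second probability is at least $1-\alpha$ for $u'=0$ and at most $1-\alpha$ for $u'<0$. Hence
\begin{equation}\label{eq:quant}
\big|P(\sup|\mathbb T|\le c_n+u)-(1-\alpha)\big|\le Cn^{-c}\qquad\text{for }|u|\le n^{-c'} .
\end{equation}
The remainder in \eqref{eq:exp} is at most $n^{-c'}\hat s(x)$ for some $c'>0$, and the first brace there is within $LB_K\{b(x)^m+h^m\}$ of $g(x)$. So \eqref{eq:quant} gives (i). If $\kappa>1/(2m+1)$, the bias bound is itself at most $n^{-c'}\hat s(x)$ for some $c'>0$, and \eqref{eq:quant} gives (ii).
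\end{proof}

The following identity belongs to the theory of optimal recovery (Donoho, 1994). We include a proof in our normalization.

\begin{lem}\label{lem:or}
The kernel $K=\varphi/\int\varphi$ satisfies Assumption \ref{as:tune}(i), and $B_K+\|K\|_2\|\varphi\|_2=1$.
\end{lem}

\begin{proof}
The class $\Sigma(m,1)$ is invariant under $f\mapsto\pm u^mf(\cdot/u)$, so its members satisfy $\|f\|_2^2\ge\|\varphi\|_2^2|f(0)|^{2+1/m}$. Apply this to $\varphi+u(f-\varphi)$ and differentiate at $u=0+$. With $a_m=(1+\frac1{2m})\|\varphi\|_2^2$ we get
\begin{equation}\label{eq:or}
a_mf(0)-\int\varphi f\le a_m-\|\varphi\|_2^2
\end{equation}
for all square integrable $f\in\Sigma(m,1)$.

Now let $f\in\Sigma(m,1)$ be arbitrary, and let $[-R,R]$ contain the support of $\varphi$. Modify $f$ so that $f^{(p)}$ is constant on each side of $[-R,R]$. Then multiply it by $\phi(\cdot/u)$, where $\phi\in C_c^\infty$, $0\le\phi\le1$ and $\phi=1$ near zero. By Leibniz's rule the product has H\"older constant at most $1+O(u^{p-m})$ as $u\to\infty$. So \eqref{eq:or} holds on all of $\Sigma(m,1)$.

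This class contains every polynomial of degree at most $p$. That forces $\int\varphi=a_m$ and $\int t^j\varphi=0$ for $1\le j\le p$. Equality holds in \eqref{eq:or} at $f=\varphi$, so $B_K=1-\|\varphi\|_2^2/a_m=1-\|K\|_2\|\varphi\|_2$. Finally, $\varphi$ is Lipschitz because $m>1$ and its support is compact.
\end{proof}

The sharp bandwidth function has Lipschitz constant $\lesssim h$, so it too is admissible.

\begin{proof}[Proof of part (iii)]
Work on the event of Lemma \ref{lem:fit}. By \eqref{eq:sandwich} and Dini's theorem, $\hat J\to J$ and $\hat\sigma^2\to1/J$ uniformly on $\cX$ and over $\mathcal G$. Thus $b(x)\asymp\ell^{1/(2m+1)}h$, the truncation is inactive, and $Lb(x)^m=\{1+o(1)\}r_n(x)$.

The process $W(x,b(x))/\hat s(x)$ has unit variance, and its increments have standard deviation $\lesssim|x-x'|/h$. Choose a grid of $\lesssim1/h$ points such that this standard deviation is at most $1/\ell$ between any $x$ and the nearest grid point. By a union bound, the maximum absolute value on the grid is at most $\{1+o_p(1)\}\sqrt{2\log(1/h)}$. By Dudley's bound, the supremum exceeds this maximum by $O_p(\ell^{-1/2})$. Also
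\[
\sup_x|W(0,h)|/\hat s(x)=O_p\big(\ell^{1/(4m+2)}\big)=o_p(\ell^{1/2}).
\]
Hence $c_n\le\{1+o(1)\}\sqrt{2\ell/(2m+1)}$. By the definition of $b(x)$,
\[
c_n\hat s(x)\le\{1+o(1)\}\|K\|_2\Big\{\frac{2\ell}{(2m+1)nb(x)\hat J(x)}\Big\}^{1/2}=\{1+o(1)\}\|K\|_2\|\varphi\|_2\,Lb(x)^m .
\]
Since $h=o(b(x))$, Lemma \ref{lem:or} gives $w_n\le\{1+o(1)\}r_n$ uniformly on $\cX$.
\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

Part (i) follows from Theorem \ref{thm:band}(i) and (iii), because $\hat g$ does not depend on $\alpha$ and $\alpha$ is arbitrary. For part (ii) we use the hypercube of Korostelev (1993). The testing step differs from the Gaussian one, since the score may have only two moments.

\emph{Step 1: the hypotheses.} Fix $\vartheta_1\in(\vartheta,1)$. Shrink $\mathcal J$ so that $0\notin\mathcal J$ and $\vartheta\max_{\mathcal J}r_n<\vartheta_1\min_{\mathcal J}r_n$. Define $b$ by $Lb^m=\vartheta_1\min_{\mathcal J}r_n$. Let $\varphi$ be supported in $[-R,R]$. Take $\asymp1/b$ points $x_j$, spaced $C_0b$ apart, with $[x_j-Rb,x_j+Rb]\subset\mathcal J$. Put
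\[
d_j(x)=Lb^m\varphi\big((x-x_j)/b\big),\qquad g_\theta=\sum_j\theta_jd_j,\qquad\theta_j=\pm1 .
\]
If $C_0>2R$ and $(C_0-2R)^{m-p}\ge2\|\varphi^{(p)}\|_\infty$, every $g_\theta$ is in $\Sigma(m,L)$. Since $|g_\theta'|\le Cb^{m-1}$, it is in $\mathcal G$ for large $n$. An estimator within $\vartheta r_n$ of $g_\theta$ on $\mathcal J$ recovers every $\theta_j$ as its sign at $x_j$. So it suffices to show that, when $\theta$ is uniformly distributed, the largest probability of recovering $\theta$ tends to zero.

Replace $n$ by a Poisson sample size with mean $n'=n/\vartheta_1$. It exceeds $n$ with probability tending to one, so it is enough to prove the claim for this experiment. The observations in the strips $|x-x_j|\le Rb$ now form independent Poisson processes, and the law of the others does not depend on $\theta$. Given $\theta_j=\pm1$, the $j$th process has a law $\mathbb P_\pm$ with intensity $n'p_\pm$, where
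\[
p_\pm(y,x,z)=f_{V(x|z)}\big(y\mp d_j(x)\big)V_x(x|z).
\]
The posterior factorizes. The largest probability of recovery is therefore $\prod_j(1-\Omega_j/2)$, where $\Omega_j=\int\min(\mathrm d\mathbb P_+,\mathrm d\mathbb P_-)$.

\emph{Step 2: one strip.} The two intensities have the same mass. Let $H_j=\int(\sqrt{p_+}-\sqrt{p_-})^2$. Then $\sqrt{\mathrm d\mathbb P_+\mathrm d\mathbb P_-}$ is $e^{-n'H_j/2}$ times the law of a Poisson process with intensity $n'\sqrt{p_+p_-}$. Let $\Lambda_j$ be the sum of $\log(p_+/p_-)$ over the points of that process. Jensen's inequality gives
\begin{equation}\label{eq:overlap}
\Omega_j=e^{-n'H_j/2}\,\mathbb Ee^{-|\Lambda_j|/2}\ge\exp\big(-n'H_j/2-\mathbb E|\Lambda_j|/2\big).
\end{equation}
If $I(f)<\infty$, then $\sqrt f$ has an $L^2$ derivative with squared norm $I(f)/4$. So $\|\sqrt{f(\cdot-u)}-\sqrt{f(\cdot+u)}\|_2^2\le u^2I(f)$. With \eqref{eq:J} and \eqref{eq:r} this yields
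\begin{equation}\label{eq:hell}
\frac{n'H_j}2\le\frac{n'}2\int d_j^2J\le\frac{n'}2L^2b^{2m+1}\|\varphi\|_2^2\max_{\mathcal J}J\le\frac{\vartheta_1\ell}{2m+1}.
\end{equation}

\emph{Step 3: $\Lambda_j$ is negligible.} For $s,t\ge0$, with the expressions extended by continuity,
\[
st\log^2(s/t)\le(s-t)^2,\qquad\big|2st\log(s/t)-(s^2-t^2)\big|\le\frac{|s-t|^3}{s+t}.
\]
The first says that the geometric mean is at most the logarithmic mean. The second follows from $w\le\operatorname{artanh}w\le w/(1-w^2)$ at $w=|s-t|/(s+t)$. Take $s=\sqrt{p_+}$ and $t=\sqrt{p_-}$, and use $\int p_+=\int p_-$. This gives
\[
\mathrm{Var}\,\Lambda_j\le4n'H_j=O(\ell),\qquad|\mathbb E\Lambda_j|\le n'\int\frac{|\sqrt{p_+}-\sqrt{p_-}|^3}{\sqrt{p_+}+\sqrt{p_-}} .
\]
For $s_\pm=\sqrt{f_v(\cdot\mp u)}$ define $\Xi(v,u)=u^{-2}\int|s_+-s_-|^3/(s_++s_-)$. Then $\Xi(v,u)\le I(f_v)$. If $I(f_v)<\infty$, then $\Xi(v,u)\to0$ as $u\to0$. Indeed, $(s_+-s_-)/u$ converges in $L^2$ to a function that vanishes almost everywhere on $\{f_v=0\}$, while $|s_+-s_-|/(s_++s_-)$ is at most one and tends to zero on $\{f_v>0\}$.

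The strips are disjoint and $\int_{\mathcal J}J<\infty$. Dominated convergence therefore gives
\[
\sum_j|\mathbb E\Lambda_j|\le Cnb^{2m}\int_{\mathcal J}\int_0^1\sup_{0<|u|\le Cb^m}\Xi\big(V(x|z),u\big)V_x(x|z)\dd z\dd x=o(\ell/b).
\]
So $\mathbb E|\Lambda_j|=o(\ell)$ uniformly over at least half of the indices. For these, \eqref{eq:overlap} and \eqref{eq:hell} give $\Omega_j\ge n^{-\vartheta_1/(2m+1)-o(1)}$, and their number is $n^{1/(2m+1)-o(1)}$. Hence $\sum_j\Omega_j\to\infty$ and $\prod_j(1-\Omega_j/2)\to0$. \qed

\end{document}
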